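# A Second Clip Makes Block Verification Optimal for Pipelined Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding can be run as a pipeline: draft tokens enter the target model one per tick, their scores return $d$ ticks later, and a rejection flushes everything in flight. Token verification keeps the pipeline full but rejects too often. Block verification rejects less but drains the pipeline after every block. We show that neither is optimal, and we find the rule that is.

Block verification clips a running likelihood ratio from above. *Clipped block verification* also clips it from below, at a floor, and is lossless for every floor. For every pair of models, some prefix-dependent floor exactly minimizes the expected time among all lossless single-path decoders, including those with memory and full knowledge of both models. A floor computed from a sliding window needs no such knowledge. Its overhead is within a factor $e/(e-1)$ of the optimum on every instance, and its ratio is the best possible for every $d$. A constant floor generates $n$ tokens in at most $(\sqrt{n+d}+\sqrt{d\,\mathrm{KL}})^2$ expected ticks, and this bound is asymptotically sharp.

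## 1 Introduction

Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) samples from a large target model $P$ with the help of a cheap drafter $Q$. In its original form, *token verification*, a draft token $y$ following a prefix $z$ is accepted with probability $\min\{1,P(y\mid z)/Q(y\mid z)\}$.

Sun et al. (2025) discovered that it pays to postpone this decision, because later draft tokens can compensate for an earlier one. Their *block verification* reads a whole draft $X^\gamma$ and keeps its first $i$ tokens with probability

$$
a_i=\min\Big\{1,\ a_{i-1}\frac{P(X_i\mid X^{i-1})}{Q(X_i\mid X^{i-1})}\Big\},\qquad a_0=1. \tag{1}
$$

They proved that this rule is optimal for a block of given length, when each iteration must leave the target distribution unchanged.

In that setting the lookahead is fixed in advance and already paid for. We ask how long a verifier should postpone a rejection when postponing has a price. This is the situation in pipelined decoding (Butler et al., 2024; Yu et al., 2026). The target is split into $d+1$ stages and takes one new token per tick. Reading one more token of a doubtful draft costs one tick, while abandoning the draft costs the $d$ tokens in flight.

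Our answer is to give (1) a lower clip. When $a_i$ falls below a floor $\alpha$, we flush with probability $1-a_i/\alpha$. Otherwise we raise $a_i$ to $\alpha$ and keep drafting. There is no block length. The resulting algorithm has the following properties.

- **Lossless.** Every floor preserves the target distribution (Theorem 1). The floor $1$ gives token verification, and the floor $0$ corresponds to block verification with an unbounded block.
- **Exactly optimal.** For all models and all delays, some floor minimizes the expected decoding time over all lossless single-path decoders (Theorem 2).
- **Best possible without tuning.** A sliding-window floor attains the optimal competitive ratio, which is less than $e/(e-1)$ (Theorem 3).
- **A sharp price for lookahead.** A constant floor $\alpha$ uses at most $1/\alpha$ times the minimum work and $1/(1-\alpha)$ times the minimum number of pipeline runs (Theorem 4). The resulting time bound is sharp. For accurate drafters, even arbitrary draft trees improve its worst-case overhead by only a constant factor (Theorem 6).

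For nearby context-independent models with per-token divergence $\kappa$, we also obtain a closed form. The optimal number $s$ of ticks per token solves $s-1-\ln s=d\kappa$ (Theorem 5).

## 2 A Motivating Example

Take the context-independent models of Sun et al. (2025),

$$
P(\mathtt A)=1/3,\quad P(\mathtt B)=2/3,\qquad Q(\mathtt A)=2/3,\quad Q(\mathtt B)=1/3,
$$

and a pipeline with 16 stages, so that $d=15$. Autoregressive decoding needs 16 ticks per token.

**The two known rules.** Token verification rejects a third of the tokens, so it needs $1+15/3=6$ ticks per token. An iteration of block verification submits $\gamma+1$ prefixes and then waits 15 ticks. Its best block length is $\gamma=9$, which gives $5.82$ ticks per token.

**A counter.** Now draft without stopping, and keep a counter in $\{0,1,2\}$ that starts at $0$. As the scores return, each $\mathtt A$ raises the counter and each $\mathtt B$ lowers it, within this range. If an $\mathtt A$ arrives when the counter is already $2$, toss a fair coin. On heads, continue. On tails, flush, return to the last prefix at which the counter was $0$, and append $\mathtt B$ to it.

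| Rule | Scored prefixes per token | Pipeline runs per token | Ticks per token |
|---|---|---|---|
| Token verification | 1 | 0.333 | 6 |
| Block verification, best $\gamma$ | 2.33 | 0.233 | 5.82 |
| Counter | 1.71 | 0.190 | **4.57** |

The counter rule is lossless, and it is 27% faster than the better of the two known rules. Compared with block verification, it both scores fewer prefixes and restarts less often. No lossless single-path decoder beats its rate of $32/7$ ticks per token. Appendix B.6 contains the calculations.

## 3 Clipped Block Verification

Fix a prompt and a finite vocabulary. Generation ends at an end-of-sequence token or a length cap, so the incomplete prefixes form a finite tree $\mathcal T$. We write $P(z)$ for the probability that a target sample begins with $z$, and $P(x\mid z)$ for the conditional probability of an extension $x$. The same notation applies to $Q$.

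A *floor* assigns a number $\alpha(z)\in(0,1]$ to each prefix. By convention, $\alpha(z)=1$ whenever $z$ is complete or $P(z)=0$, even for floors that we call constant.

**Algorithm 1: one run of clipped block verification**

*Input:* the current prefix $z$ and a floor $\alpha$. Set $a=1$ and repeat:

1. Receive the draft token $y\sim Q(\cdot\mid z)$ and the scores $P(\cdot\mid z)$.
2. Set $\mathrm{res}(x)=\big(aP(x\mid z)-Q(x\mid z)\big)_+$ and $o=\sum_x\mathrm{res}(x)$.
3. With probability $o/(o+1-a)$, taken to be $1$ if $a=1$, overwrite the *checkpoint* with $(z,\mathrm{res})$.
4. Set $\tilde a=\min\{1,\,aP(y\mid z)/Q(y\mid z)\}$.
5. **Set $a=\max\{\tilde a,\alpha(zy)\}$.**
6. **With probability $1-\tilde a/a$, flush.** In that case, return the checkpoint prefix followed by a token drawn from its normalized residual.
7. Set $z=zy$. If $z$ is complete, return it.

The outer loop starts from the empty prefix and calls Algorithm 1 until the sequence is complete. Steps 2–4 are those of Sun et al. (2025), and steps 5–6 replace their block length. All tokens up to the checkpoint are final and can be shown to the user. The counter rule of Section 2 is the case $\alpha=1/4$. Appendix A gives a Python sketch.

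Besides constant floors, we use the *window floor* of width $k\ge0$. For $z=z_1\cdots z_t$, it is

$$
\alpha_k(z)=\min_{0\le j\le\min\{k,t\}}\ \prod_{i=t-j+1}^{t}\frac{P(z_i\mid z^{i-1})}{Q(z_i\mid z^{i-1})}. \tag{2}
$$

The empty product is $1$, and a positive number divided by zero is $\infty$. This floor uses only scores that have already returned.

## 4 Theoretical Guarantees

Let $d\ge1$ be an integer. A prefix submitted at tick $t$ has its scores available at the end of tick $t+d$. A run that uses $m$ sets of scores therefore takes $m+d$ ticks. We assume that the drafter keeps up with the pipeline.

**Definition 1 (Single-path decoder).** A single-path decoder works in runs.

- Each run starts at a prefix in $\mathcal T$ chosen by the decoder. This prefix must be empty or have a parent that was already scored.
- At the current prefix $z$, a fresh token $y\sim Q(\cdot\mid z)$ is drawn and $z$ is *scored*. The decoder sees $y$ and $P(\cdot\mid z)$. It then moves to $zy$, if $zy\in\mathcal T$, or ends the run.
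- Finally, it outputs a complete sequence $O$ whose proper prefixes have all been scored.

All choices may be random and may depend on the entire history. The decoder is *lossless* if $O\sim P$. With $N$ scorings and $R$ runs, its time is

$$
T=N+dR.
$$

This class contains token verification, block verification with any rule for choosing block lengths, and rules with memory such as the greedy block verification of Sun et al. (2025). Only the final output has to have the right law. Decisions do not use tokens further down the pipeline, since a decoder that knew $P$ could otherwise score them with no delay. Theorems 4 and 6 do not need this restriction.

Let $n=\sum_{z\in\mathcal T}P(z)$ be the expected output length, and call $\mathbb E[T]-n$ the *overhead*. Let $T^*$ be the infimum of $\mathbb E[T]$ over all lossless single-path decoders, which may be designed with full knowledge of $P$ and $Q$.

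**Theorem 1.** *Clipped block verification is lossless for every floor.*

**Theorem 2.** *For all $P$, $Q$ and $d$, there is a floor with which clipped block verification has $\mathbb E[T]=T^*$.*

Designing an optimal decoder thus reduces to choosing one number per prefix, and a poor choice can affect only speed. The optimal floor depends on the models' future behavior. The next theorem determines exactly what it costs not to know that behavior. Put

$$
c_d=\frac1{1-(1-1/d)^d}<\frac e{e-1}.
$$

**Theorem 3.**

*(a) Draw $k\in\{0,\dots,d-1\}$ with probability $\frac{c_d}{d}(1-\frac1d)^{d-1-k}$, and use the floor $\alpha_k$. Then, for all $P$ and $Q$,*

$$
\mathbb E[T]-n\le c_d\,(T^*-n).
$$

*(b) For every $c<c_d$, there are a binary drafter and a length $n$ with the following property. Every single-path decoder that is lossless for all targets has $\mathbb E[T]-n>c\,(T^*-n)$ on some target.*

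We next describe the trade-off between lookahead and restarts. Let $\mathrm{KL}$ be the divergence $D_{\rm KL}(P\|Q)$ between the laws of complete sequences, in nats, and define

$$
R_{\min}=\sum_{x\text{ complete}}\ \max_{z\text{ a proper prefix of }x}P(z)\,Q(x\mid z).
$$

**Theorem 4.** *Every lossless single-path decoder has $\mathbb E[N]\ge n$ and $\mathbb E[R]\ge R_{\min}$. This holds even if it is shown the entire draft of each run as soon as that run starts. With a constant floor $\alpha\in(0,1)$, clipped block verification has*

$$
\mathbb E[N]\le\frac n\alpha,\qquad
\mathbb E[R]\le\frac{\min\{R_{\min},\ \mathrm{KL}+\ln(1/\alpha)\}}{1-\alpha}.
$$

*In particular, a suitable constant floor gives*

$$
\mathbb E[T]\le\Big(\sqrt{n+d}+\sqrt{d\cdot\mathrm{KL}}\Big)^2. \tag{3}
$$

The floor $1/2$ is therefore within a factor two of the optimal total time for all models and all delays at once.

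**Theorem 5.** *Let $P$ and $Q$ be context-independent, and let the output have fixed length $n$.*

*(a) Some constant floor $\alpha\in[1/d,1]$ has $\mathbb E[T]=T^*+o(n)$ as $n\to\infty$.*

*(b) Consider a sequence of such pairs, with full support, and a sequence of delays. Suppose that $\max_y|Q(y)/P(y)-1|\to0$ and $d\kappa\to x\in(0,\infty)$, where $\kappa$ is the per-token divergence. Then $\liminf_nT^*/n$ and $\limsup_nT^*/n$ both tend to the solution $s>1$ of*

$$
s-1-\ln s=x.
$$

*The floor $1/s$ attains this limit.*

Our last theorem concerns two larger classes. A *free-draft decoder* is as in Definition 1, except that it chooses $y$ by any rule before $z$ is scored. A *tree decoder* may submit any one prefix at each tick, provided that the prefix is empty or its parent was submitted earlier. It never loses scores in flight. It may stop once the scores of all proper prefixes of its output have returned.

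**Theorem 6.** *Let the drafter be uniform on two tokens, and consider decoders that are lossless for all targets of length $n$.*

*(a) Fix $x,\delta>0$. For all large $d$, and then all large $n$, every free-draft decoder has*

$$
\mathbb E[T]\ge\big((1+\sqrt x)^2-\delta\big)n
$$

*on some target with $|d\cdot\mathrm{KL}/n-x|\le\delta$.*

*(b) Let $n\ge d\ge8$ and $0<\varepsilon\le d^{-1/2}$. Every tree decoder has $\mathbb E[T]\ge n+c\,n\varepsilon\sqrt d$ on some target whose next-token probabilities are all $(1\pm\varepsilon)/2$. Here $c>0$ is universal.*

Part (a) matches (3), including its constants. On the targets of part (b), (3) gives $\mathbb E[T]\le n+d+4n\varepsilon\sqrt d$. Since every decoder needs $n+d$ ticks, this overhead is optimal up to a constant even among tree decoders.

Neither of the known rules has this property.

**Proposition 7.** *Let $P=(\frac{1+\varepsilon}2,\frac{1-\varepsilon}2)$ and $Q=(\frac12,\frac12)$ at every prefix, with $0<\varepsilon\le d^{-1/2}$. The long-run overhead per token is:*

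- *$\varepsilon d/2$ for token verification;*
- *$\Omega((\varepsilon^2d)^{1/3})$ for block verification with any fixed block length;*
- *at most $3\varepsilon\sqrt d$ for clipped block verification with a suitable constant floor.*

At $\varepsilon=d^{-1/2}$, the total time improves on token verification by a factor $\Omega(\sqrt d)$. At $\varepsilon=d^{-2}$, the overhead improves on both rules by that factor.

**Intuition for the guarantees.** Let $W(z)$ be the expected number of times that $z$ is scored. Losslessness forces $W(z)\ge P(z)$. Drafting passes $W(z)$ to the children of $z$ in the proportions $Q(\cdot\mid z)$, so some children receive too little and others too much. A shortage must be filled by restarts, at price $d$. A surplus can be dropped, or carried at price $1$ per token in the hope that it covers a later shortage.

Token verification drops all surplus, and block verification carries all of it to the end of the block. The floor caps $W(z)$ at $P(z)/\alpha(z)$. Convexity shows that a cap is optimal, and choosing the cap online is a ski-rental problem. The proofs are in Appendices B and C.

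## 5 Related Work

**Optimal verification.** The closest work is Sun et al. (2025), whose acceptance probabilities and residuals we use. Our Lemma 1 extends their Lemma 3. Hu and Huang (2024) independently improved on token verification. Thomas et al. (2026) showed that block verification remains optimal for a fixed block when off-path probabilities are available, and Zhou et al. (2026) derived an equivalent single-draft rule. Yin et al. (2024) proved that token verification minimizes rejections among token-level rules. These results take the amount of lookahead as given. To our knowledge, its optimal use has not been determined before.

**Pipelines and draft lengths.** Butler et al. (2024) and Yu et al. (2026) pipeline the target model, and the latter verify one token per cycle by standard rejection sampling. Timor et al. (2025) and Kumar et al. (2026) overlap drafting with verification. Huang et al. (2024) choose the draft length by a threshold rule before the target is called. Our stopping rule uses the returning target scores and is part of the verification itself.

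**Limits for multiple drafts.** Kobus and Gündüz (2025), Pankratov and Alistarh (2025), and Pan (2026) relate the number of tokens per target call to the size of the draft tree and to entropy or divergence. Theorem 6(b) instead bounds the distance from a perfectly utilized pipeline.

**Techniques.** Steps 5–6 are the Russian roulette of Monte Carlo simulation, in the form used by rejection control (Liu et al., 1998). That method produces weighted samples, while the combination with block verification produces exact ones. The constant $c_d$ and the law of $k$ come from randomized ski rental (Karlin et al., 1994). Splitting a provisioning problem into ski-rental problems follows Lu et al. (2013). Barrier policies are classical in stochastic control (Harrison and Taksar, 1983), and the potential in the proof of Theorem 4 is the one behind Doob's $L\log L$ inequality.

## 6 Discussion

Token verification and block verification are the two ends of one family of lossless rules. When both scoring and restarting have a cost, this family always contains an optimal single-path decoder. It also achieves the best competitive ratio available without knowledge of the models.

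The results are theoretical. We have not measured wall-clock speedups, and the model ignores drafting time and cache management. The unbounded gain over tuned block verification concerns overhead rather than total time. Exact optimality is proved only for the class in Definition 1, and the exact optimum for tree decoders remains open.

## A Python Implementation

This sketch performs one run with a constant floor. The stream yields the target distribution, the draft distribution, the draft token, and whether that token completes the sequence.

```python
def clipped_run(stream, floor, rng):
    a, tokens = 1.0, []
    for p, q, y, last in stream:
        res = np.maximum(a * p - q, 0)
        o = res.sum()
        if a == 1 or rng.random() * (o + 1 - a) < o:
            keep, saved = len(tokens), res            # checkpoint
        t = min(1.0, a * p[y] / q[y])                 # upper clip
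        a = 1.0 if last else max(t, floor)            # lower clip
        if rng.random() >= t / a:                     # flush
            return tokens[:keep] + [rng.choice(len(p), p=saved / saved.sum())]
        tokens.append(y)
        if last:
            return tokens
```

## B Formal Proofs

For $W:\mathcal T\to[0,\infty)$, put $W^-(\varnothing)=0$ and $W^-(zy)=W(z)Q(y\mid z)$. Define

$$
C(W)=\sum_{z\in\mathcal T}W(z)+d\sum_{z\in\mathcal T}\big(W(z)-W^-(z)\big)_+ .
$$

### B.1 Proof of Theorem 1

On prefixes of positive target probability, define $a(\varnothing)=1$ and

$$
a(zy)=\max\Big\{\alpha(zy),\ \min\Big\{1,\ a(z)\frac{P(y\mid z)}{Q(y\mid z)}\Big\}\Big\}.
$$

A correction token $y$ at $z$ satisfies $a(z)P(y\mid z)>Q(y\mid z)$, so $a(zy)=1$. Hence, in every run, the variable $a$ equals $a(z)$ when $z$ is scored. The algorithm never moves to a prefix with $P(z)=0$.

Say that a run that reaches $z$ *keeps* $z$ if it finishes in step 7, or if it flushes to a checkpoint at $z$ or beyond.

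**Lemma 1.** *Condition on the history up to a moment when a run reaches $z$. For every complete $x$ extending $z$,*

$$
\Pr(\text{this run keeps }z\text{ and }O=x)=a(z)P(x\mid z).
$$

*Proof.* We use induction from the leaves. For complete $z$, both sides equal $1$. Otherwise, abbreviate $a=a(z)$, $p=P(\cdot\mid z)$ and $q=Q(\cdot\mid z)$, and let $y$ be the token following $z$ in $x$. If $p(y)=0$, both sides vanish.

By induction, the probability that the run drafts $y$, reaches and keeps $zy$, and produces $x$ is

$$
q(y)\cdot\frac{\tilde a}{a(zy)}\cdot a(zy)P(x\mid zy)=\min\{q(y),ap(y)\}\,P(x\mid zy).
$$

Summing over $x$, the run keeps some child of $z$ with probability $\sum_y\min\{q(y),ap(y)\}=a-o$. This event is independent of the checkpoint coin at $z$. The run therefore flushes to $z$ with probability $(1-a+o)\cdot o/(o+1-a)=o$. This conclusion also holds when $a=1$ and $o=0$.

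Consequently, the run returns $zy$ by a correction with probability $(ap(y)-q(y))_+$. Since $a(zy)=1$ in that case, induction shows that the output is then $x$ with probability $P(x\mid zy)$. The two contributions sum to $ap(y)P(x\mid zy)=aP(x\mid z)$. ∎

Taking $z=\varnothing$ proves Theorem 1. Lemma 1 also gives the exact cost.

**Lemma 2.** *Let $W(z)$ be the expected number of times that clipped block verification scores $z$. Then $W(z)=P(z)/a(z)$ when $P(z)>0$, and for all $z\in\mathcal T$,*

$$
W(z)=\max\big\{P(z),\ \min\{W^-(z),\,P(z)/\alpha(z)\}\big\}. \tag{4}
$$

*The expected number of runs starting at $z$ is $(W(z)-W^-(z))_+$. Hence $\mathbb E[T]=C(W)$.*

*Proof.* If $z$ is a prefix of $O$, exactly one run scores and keeps $z$. Otherwise none does. By Lemma 1, $W(z)a(z)=P(z)$, and substituting the recursion for $a$ gives (4).

By the proof of Lemma 1, the expected number of runs starting at $zy\in\mathcal T$ is

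$$
W(z)\big(a(z)P(y\mid z)-Q(y\mid z)\big)_+=\big(P(zy)-W^-(zy)\big)_+.
$$

By (4), this equals $(W(zy)-W^-(zy))_+$. Exactly one run starts at the root. ∎

We use two other forms of the cost.

**Along the output.** Let $O\sim P$, $r_t=Q(O_t\mid O^{t-1})/P(O_t\mid O^{t-1})$ and $w_t=1/a(O^t)$. Then $w_0=1$ and $w_t=\max\{1,\min\{w_{t-1}r_t,1/\alpha(O^t)\}\}$. Lemma 2 becomes

$$
\mathbb E[N]=\mathbb E\sum_{0\le t<|O|}w_t,\qquad
\mathbb E[R]=1+\mathbb E\sum_{1\le t<|O|}(1-w_{t-1}r_t)_+ . \tag{5}
$$

**Along a draft.** Call $u\in\mathcal T$ a *source* if it is the root or its last token has draft probability zero. Every $z\in\mathcal T$ can be drafted from exactly one source.

Let $Z_0=u,Z_1,\dots$ be the incomplete prefixes of a draft from a source $u$. For any $W$, put

$$
L_t=\frac{P(Z_t)}{Q(Z_t\mid u)},\qquad \omega_t=\frac{W(Z_t)}{Q(Z_t\mid u)},\qquad\omega_{-1}=0.
$$

The process $L$, extended by zero after the draft ends, is a nonnegative supermartingale. Write $\mathbb E_Q$ for the expectation over the draft, summed over sources. Then

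$$
n=\mathbb E_Q\sum_tL_t,\qquad R_{\min}=\mathbb E_Q\max_tL_t,\qquad
C(W)=\mathbb E_Q\sum_t\big[\omega_t+d(\omega_t-\omega_{t-1})_+\big]. \tag{6}
$$

### B.2 Proof of Theorem 2

Consider any lossless single-path decoder with finite expected time. Let $W(z)$ be its expected number of scorings of $z$, and $J(z)$ its expected number of runs starting at $z$.

Every proper prefix of the output is scored, so $W\ge P$. A scoring of $zy$ either starts a run or follows a scoring of $z$ at which the fresh token was $y$. Hence $W\le J+W^-$, and so $\mathbb E[T]\ge C(W)$. By Lemma 2, it suffices to show that $\min_{W\ge P}C(W)$ is attained by a function of the form (4).

Define, from the leaves upward,

$$
F_z(v)=v+\sum_{y:\,zy\in\mathcal T}G_{zy}\big(vQ(y\mid z)\big),\qquad
G_z(u)=\min_{v\ge P(z)}\big\{F_z(v)+d(v-u)_+\big\}.
$$

Thus $G_z(u)$ is the least cost of the subtree at $z$ given $W^-(z)=u$, and the overall minimum is $G_\varnothing(0)$.

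By induction, each $G_z$ is nonnegative, nonincreasing, $d$-Lipschitz and convex. Convexity holds because we minimize a jointly convex function over one variable. It follows that $F_z$ is continuous and convex, that $F_z(v)\ge v$, and that $F_z(v)+dv$ is increasing. In particular, the minima exist.

Let $v^*(z)$ be the smallest minimizer of $F_z$ on $[P(z),\infty)$. The objective defining $G_z(u)$ is increasing for $v\ge\max\{u,P(z)\}$, and it equals $F_z(v)$ for $v\le u$. It is therefore minimized at

$$
v=\max\{P(z),\min\{u,v^*(z)\}\}. \tag{7}
$$

If $P(z)=0$, then $F_z(0)=0$ and $v^*(z)=0$. Otherwise set $\alpha(z)=P(z)/v^*(z)$. In both cases (7) is exactly (4). This proves the theorem, along with the formula

$$
T^*=\min_{W\ge P}C(W). \tag{8}
$$

∎

### B.3 Proof of Theorem 3(a)

With the floor $\alpha_k$, we have $a(z)=\alpha_k(z)$ on incomplete prefixes with $P(z)>0$. Indeed, by induction, $\tilde a$ is the minimum in (2) taken with width $k+1$, so it does not exceed the floor. In the notation of (6), this means that

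$$
\omega_t=\max_{(t-k)_+\le j\le t}L_j
$$

as long as $L_t>0$. Once $L$ reaches zero, both processes remain zero.

Fix a draft and a level $\lambda>0$. For any $W\ge P$, put $I_t=\mathbf 1\{\omega_t>\lambda\}$. Integrating over levels in (6) gives

$$
C(W)-n=\mathbb E_Q\int_0^\infty\sum_t\Big[I_t-\mathbf 1\{L_t>\lambda\}+d(I_t-I_{t-1})_+\Big]\,d\lambda. \tag{9}
$$

Call $t$ a *demand* if $L_t>\lambda$. If there is no demand, the window floor pays nothing at this level. Otherwise, let $g_1,g_2,\dots$ be the numbers of steps strictly between consecutive demands.

Every $W\ge P$ pays at least $d+\sum_i\min\{g_i,d\}$ in the integrand of (9). This is because $I_t$ must switch on by the first demand, and in each gap it must either stay on or switch on again.

The window floor pays $g$ for a gap of length $g\le k$, and $k+d$ for a longer gap. Its first switch-on and the steps after the last demand together cost at most $k+d$, the same as a gap of length $d$.

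Let $A(g)$ be the mean cost of a gap over the random width $k$, and put $\beta=1-1/d$. Then $A(0)=0$, and for $0\le g<d$,

$$
A(g+1)-A(g)=d\Pr(k=g)+\Pr(k>g)=c_d\beta^{d-1-g}+c_d(1-\beta^{d-1-g})=c_d.
$$

For $g\ge d$ the difference is zero. Hence $A(g)=c_d\min\{g,d\}$, and the window floor pays at most $c_d(d+\sum_i\min\{g_i,d\})$ on average. Integrating and using (8) completes the proof. ∎

### B.4 Proof of Theorem 4

**Lower bounds.** The bound $\mathbb E[N]\ge n$ is immediate. A prefix $z$ can be scored only in a run whose full draft passes through $z$. Writing $u\preceq z$ when $u$ is a prefix of $z$, we get

$$
P(z)\le\sum_{u\preceq z}J(u)Q(z\mid u),
$$

whether or not the decoder sees that draft. For a complete $x$, multiplying by $Q(x\mid z)$ gives

$$
\max_{z\prec x}P(z)Q(x\mid z)\le\sum_{u\prec x}J(u)Q(x\mid u).
$$

Summing over $x$ yields $R_{\min}\le\sum_uJ(u)=\mathbb E[R]$.

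**Work.** By (4), $W\le P/\alpha$. Hence $\mathbb E[N]\le n/\alpha$.

**Runs in terms of $R_{\min}$.** Along a draft, (4) reads $\omega_t=\max\{L_t,\min\{\omega_{t-1},L_t/\alpha\}\}$. Let $U_\lambda$ count the times at which $\omega_{t-1}\le\lambda<\omega_t$. Then $\mathbb E[R]=\mathbb E_Q\int_0^\infty U_\lambda\,d\lambda$.

Each such upcrossing requires $L_t>\lambda$. Between two upcrossings there is a time with $\omega_{t-1}>\lambda\ge\omega_t$, which requires $L_t\le\alpha\lambda$. From that stopping time, the maximal inequality for nonnegative supermartingales bounds the probability of another upcrossing by $\alpha$. For each source, therefore,

$$
\mathbb E[U_\lambda]\le\frac{\Pr(\max_tL_t>\lambda)}{1-\alpha}.
$$

Integrating and using (6) gives $\mathbb E[R]\le R_{\min}/(1-\alpha)$.

**Runs in terms of $\mathrm{KL}$.** Assume $\mathrm{KL}<\infty$, and let

$$
\psi(v)=\frac{\alpha v-1-\ln(\alpha v)}{1-\alpha}.
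$$

This function is convex and nonnegative, with $\psi(1/\alpha)=0$ and $\psi'(1)=-1$. If $\bar v$ denotes $v$ clipped to $[1,1/\alpha]$, it follows that

$$
(1-v)_++\psi(\bar v)\le\psi(v).
$$

Given $O^{t-1}=z$, we have $\mathbb E[r_t]\le1$, and so

$$
\mathbb E\,\psi(w_{t-1}r_t)\le\psi(w_{t-1})+\frac{D_{\rm KL}(P(\cdot\mid z)\,\|\,Q(\cdot\mid z))}{1-\alpha}.
$$

Combine these two inequalities and sum over $1\le t\le|O|$, clipping to $[1,1/\alpha]$ at the last step as well. By (5) and the chain rule for divergence,

$$
\mathbb E[R]\le1+\psi(1)+\frac{\mathrm{KL}}{1-\alpha}=\frac{\mathrm{KL}+\ln(1/\alpha)}{1-\alpha}.
$$

Since $\ln(1/\alpha)\le(1-\alpha)/\alpha$, we obtain

$$
\mathbb E[T]\le\frac{n+d}\alpha+\frac{d\cdot\mathrm{KL}}{1-\alpha}.
$$

The choice $1/\alpha=1+\sqrt{d\cdot\mathrm{KL}/(n+d)}$ gives (3). If $\mathrm{KL}=0$, there are no flushes and (3) is immediate. ∎

### B.5 Proof of Theorem 5

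**Part (a).** Suppose that $P(z)>0$ and $m$ tokens remain. By homogeneity, $G_z(u)=P(z)G_m(u/P(z))$ and $v^*(z)=b_mP(z)$, where $G_m$ and $b_m$ depend only on $m$.

Let $g_m$ be minus the right derivative of $G_m$, with $g_0=0$. By (7), $g_m(w)=d$ for $w<1$, while for $w\ge1$,

$$
g_m(w)=\Big(\sum_{y:P(y)>0}Q(y)\,g_{m-1}\big(wQ(y)/P(y)\big)-1\Big)_+ . \tag{10}
$$

Moreover, $b_m$ is the smallest $w\ge1$ with $g_m(w)=0$. Induction gives $g_m\ge g_{m-1}$ and $g_m(w)\le d/w$. Substituting the second bound into (10) gives $g_m(d)=0$. Thus $b_m$ increases to a limit $b\le d$.

Fix $\delta>0$, and choose $m_0$ with $b_{m_0}\ge e^{-\delta}b$. Compare the weights in (5) for the optimal floor and for the constant floor $1/b$, along the same output. By induction, they stay within a factor $e^\delta$ of each other until the last $m_0$ steps.

Both weights lie in $[1,d]$, and $(1-v)_+$ is 1-Lipschitz as a function of $\ln v$. The two expected times therefore differ by at most $2d\delta n+2dm_0$. Since $\delta$ is arbitrary, part (a) follows.

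**Part (b).** Let $r=Q(y)/P(y)$ with $y\sim P$. Then $\mathbb E[r]=1$ and $\kappa=\mathbb E[r-1-\ln r]$, so $d\,\mathbb E(r-1)^2\to2x$.

For $0\le\delta<1$, set

$$
x_\delta=\int_{1-\delta}^s\frac{s-v}{v^2}\,dv,
$$

so that $x_0=s-1-\ln s=x$. Let $\Phi_\delta$ be the continuously differentiable convex function that vanishes on $[s,\infty)$, has second derivative $(s-v)/(x_\delta v^2)$ on $(1-\delta,s)$, and has slope $-1$ on $[0,1-\delta]$. It is bounded, and its slopes lie in $[-1,0]$.

Taylor's formula gives, uniformly for $w\in[1,s]$,

$$
d\,\mathbb E\big[\Phi_\delta(wr)-\Phi_\delta(w)\big]\le\frac{x}{x_\delta}(s-w)+o(1). \tag{11}
$$

If $\delta>0$, this is an equality up to $o(1)$, since eventually $wr>1-\delta$. For every floor, the slope bounds give

$$
(1-w_{t-1}r_t)_++\Phi_\delta(w_t)\ge\Phi_\delta(w_{t-1}r_t). \tag{12}
$$

For $t<n$, equality holds in (12) when $\delta=0$ and $\alpha=1/s$.

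Consider the conditional mean, given $O^{t-1}$, of

$$
w_{t-1}+d(1-w_{t-1}r_t)_++d\,\Phi_\delta(w_t)-d\,\Phi_\delta(w_{t-1}).
$$

For $\delta=0$ and $\alpha=1/s$, it is at most $s+o(1)$.

For $\delta>0$ and any floor, it is at least $sx/x_\delta-o(1)$. When $w_{t-1}\le s$, this follows from (12) and the equality case of (11). When $w_{t-1}>s$, it follows from (12) and Jensen's inequality.

Sum over $t$ and use (5). The potential telescopes, and its contribution vanishes after dividing by $n$ and letting $n\to\infty$. By Theorem 2, the lower bound applies to $T^*$. Passing along the sequence of models and then letting $\delta\to0$ proves part (b). ∎

### B.6 Proof of Proposition 7 and Calculations for Section 2

We use a standard binomial estimate. If $\xi_1,\dots,\xi_\ell$ are independent signs with mean $\varepsilon\ge0$, then for a universal $c_0>0$,

$$
\mathbb E\,\mathrm{sign}(\xi_1+\dots+\xi_\ell)\ge c_0\min\{1,\varepsilon\sqrt\ell\}. \tag{13}
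$$

**Proposition 7.** Token verification rejects with probability $\varepsilon/2$. The bound for clipped block verification follows from (3) and $\mathrm{KL}\le n\varepsilon^2$.

An iteration of block verification takes $\gamma+1+d$ ticks and yields $1+\tau$ tokens, where $\tau$ is the accepted length. If $\tau\ge\ell$, the first $\ell$ draft and output tokens agree. By (13), $\Pr(\tau<\ell)\ge\frac{c_0}2\min\{1,\varepsilon\sqrt\ell\}$. The renewal theorem then gives an overhead per token of at least

$$
\frac{d+\sum_{\ell=1}^\gamma\Pr(\tau<\ell)}{\gamma+1}\ge\frac d{\gamma+1}+\Omega\big(\min\{1,\varepsilon\sqrt\gamma\}\big).
$$

Put $\zeta=(\varepsilon^2d)^{1/3}\le1$. If $\gamma\le d/\zeta$, the first term is at least $\zeta/2$. Otherwise $\varepsilon\sqrt\gamma\ge\zeta$. ∎

**The example.** With floor $2^{-k}$, the weight in (5) is $2^j$ for some $0\le j\le k$. Its stationary probabilities are proportional to $2^{-j}$. Hence the number of ticks per token is

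$$
\frac{k+1+d/3}{2-2^{-k}}.
$$

For $d=15$, the minimum is $32/7$, at $k=2$. By (10), each $g_m$ is constant on every interval $[2^j,2^{j+1})$. The limit $b$ in Appendix B.5 is therefore a power of two, so $32/7$ is the optimal rate.

For block verification, $\Pr(\tau\ge\ell)$ is the mean of $a_\ell$ under the drafter (Sun et al., 2025, Lemma 3). Here $\mathbb E[a_{\ell+1}]=\mathbb E[a_\ell]-\frac13\Pr(a_\ell=1)$. For $\ell=0,\dots,9$, the values of $3^\ell\Pr(a_\ell=1)$ are

$$
1,\ 1,\ 3,\ 5,\ 15,\ 29,\ 87,\ 181,\ 543,\ 1181.
$$

Block lengths $8$, $9$ and $10$ thus give $5.844$, $5.823$ and $5.830$ ticks per token. Since $\mathbb E[\tau]$ is concave in $\gamma$, the length $9$ is optimal.

## C Lower Bounds

### C.1 A Potential Lemma

Fix a context-independent drafter and a length $n$. We generate a random target as follows. Each prefix $z$ has a state $S(z)$ in a finite set, and the root has a fixed state. At $z$, fresh randomness generates a *row*, whose law depends only on $S(z)$. The row specifies $P(\cdot\mid z)$ and the states of the children of $z$.

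Let $K_P$ be the Markov kernel on states obtained by drawing a row and then following a target token. Define $K_Q$ in the same way with a draft token.

**Lemma 3.** *Let $\varphi$ map states to $[0,d]$ and satisfy $K_Q\varphi\le\varphi+1$. Let $(S_t)$ be the $K_P$-chain started at the root state. Every single-path decoder that is lossless for all targets satisfies, on average over the random target,*

$$
\mathbb E[T]\ge n-d+\sum_{t<n}\mathbb E\,(K_P\varphi-K_Q\varphi)(S_t).
$$

*The same holds for free-draft decoders if the state of each fixed child of $z$ has law $K_Q(S(z),\cdot)$.*

*Proof.* Write $\varphi(z)$ for $\varphi(S(z))$, and give $z$ the charge

$$
\chi(z)=1+\varphi(z)-K_Q\varphi(z)\ge0.
$$

Let $z^+$ be the child drafted when $z$ is first scored. The scored set is always closed under taking prefixes, so the row at $z$ has not influenced the decoder before that moment. Therefore $\varphi(z^+)$ has conditional mean $K_Q\varphi(z)$. The expected total charge of the distinct scored prefixes is then

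$$
\mathbb E\sum_{z\text{ scored}}\big(1+\varphi(z)-\varphi(z^+)\big).
$$

Within a run, the newly scored prefixes are consecutive. Their potential differences telescope to at most $d$, so this expectation is at most $\mathbb E[N+dR]$.

All proper prefixes of the output are scored, and their states form the $K_P$-chain. Hence

$$
\mathbb E[T]\ge\sum_{t<n}\mathbb E\,\chi(O^t)
=n+\varphi(S_0)-\mathbb E\,\varphi(S_n)+\sum_{t<n}\mathbb E\,(K_P\varphi-K_Q\varphi)(S_t).
$$

Since $0\le\varphi\le d$, the lemma follows. ∎

### C.2 Proof of Theorem 3(b)

We build a target that poses many successive ski-rental problems with the same expected surplus. Fix an integer $M\ge1$ and $\rho\in(0,1)$. Let $Q(1)=\rho$ and $Q(0)=1-\rho$, and set

$$
\eta_i=\rho^{M+1-i}\quad(1\le i\le M+1),\qquad
\theta_i=\frac{\eta_i}{1-\eta_i}\quad(1\le i\le M),\qquad \mu=\rho^{M+1}.
$$

The states are $0,\dots,M$, and the root has state $0$.

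- In state $0$, we have $P(1\mid z)=\rho(1-\eta_1)$. Token $1$ leads to state $1$, and token $0$ to state $0$.
- In state $i\ge1$, the row is *idle* with probability $1-1/d$. Then $P(\cdot\mid z)=Q$, and both children have state $i$.
- Otherwise the row is *active*. Token $0$ leads to state $0$, token $1$ leads to state $\min\{i+1,M\}$, and

$$
P(0\mid z)=\frac{1-\rho}{1-\eta_i},\qquad P(1\mid z)=\frac{\rho(1-\eta_{i+1})}{1-\eta_i}.
$$

These probabilities sum to one because $\rho\eta_{i+1}=\eta_i$. For $i=M$, the second is zero.

Each visit of the $K_P$-chain to state $0$ starts an excursion. The excursion enters state $i\ge1$ with probability $\rho^i(1-\eta_i)=\mu/\theta_i$, and then stays there for a geometric number of steps with mean $d$. Let $H_n$ be the expected number of visits to state $0$ before time $n$. Then $H_n\to\infty$.

**Any decoder.** Take $\varphi(0)=d$ and $\varphi(i)=0$ for $i\ge1$. Since $K_Q\varphi(i)=1-\rho$ for $i\ge1$, Lemma 3 applies. The function $K_P\varphi-K_Q\varphi$ equals $d\mu$ in state $0$ and $(1-\rho)\theta_i$ in state $i$. Summing over excursions gives

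$$
\mathbb E[T]-n\ge H_n\,\mu d\,\big(1+M(1-\rho)\big)-O(1), \tag{14}
$$

where the last term does not depend on $n$.

**The optimum.** We bound $T^*$ through (8), using a function $W=wP$ that depends on the realized target. Suppose that a stay in state $i\ge1$ begins at $u$. Let $u0^{g-1}$ be the first active prefix along the all-zero path from $u$. If $g\le d$, call the prefixes $u,u0,\dots,u0^{g-1}$ *held*, and put $w=1/(1-\eta_i)=1+\theta_i$ on them. Put $w=1$ everywhere else.

The quantity $C(W)-n-d$ is at most the expected sum, along the output, of

$$
w(z)-1+d\sum_y\big(P(y\mid z)w(zy)-Q(y)w(z)\big)_+ .
$$

In state $0$, this expression equals $d\mu$. At an idle prefix, the sum over $y$ vanishes. At an active prefix, we have $P(y\mid z)w(zy)\le Q(y)(1+\theta_i)$ for both tokens. The sum therefore vanishes if that prefix is held, and is at most $\theta_i$ otherwise.

If $g\le d$, the output leaves the all-zero path before its active prefix with probability at most $d\rho$. Hence a stay in state $i$ has mean cost at most

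$$
\theta_i\big(\mathbb E\min\{g,d\}+d^2\rho\big)=\theta_i\big(d/c_d+d^2\rho\big).
$$

Averaging over the target gives

$$
\mathbb E[T^*]-n\le d+H_n\,\mu d\,\big(1+M(1/c_d+d\rho)\big). \tag{15}
$$

Choose $M$ large, $\rho$ small, and then $n$ large. The ratio of the right sides of (14) and (15) then exceeds $c$. For every decoder, some realization of the target therefore has the required property. ∎

### C.3 Proof of Theorem 6(a)

Fix an integer $m\ge2$, and put $\nu=m/\sqrt x$ and $k=\lceil d/m\rceil$. The states are $1,\dots,m$, together with $k$ waiting states. The root has the first waiting state, which we also call $0$.

- In a waiting state, the target is uniform. Both children move to the next waiting state, or to state $1$ after the last one.
- In state $m$, the target is uniform and both children have state $m-1$.
- In state $0<j<m$, a uniformly chosen child has state $j+1$ and target probability $\frac12(1+\frac1{\nu+j})$. The other child has state $j-1$.

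All realizations are relabelings of one another, so they have the same divergence from the uniform drafter. The rows also satisfy the symmetry condition of Lemma 3.

Let $\varphi(j)=dj/m$ for $1\le j\le m$, and let $\varphi$ take the values $0,1,\dots,k-1$ on the waiting states. Then $0\le\varphi\le d$ and $K_Q\varphi\le\varphi+1$.

The $K_P$-chain is irreducible. Balancing the flows between neighboring states gives the following unnormalized stationary weights:

- $\nu(\nu+1)/2$ for each waiting state;
- $(\nu+j)^2$ for $0<j<m$;
- $(\nu+m-1)(\nu+m)/2$ for state $m$.

Their sum is $\Sigma=d\nu(\nu+1)/(2m)+O(1)$ as $d\to\infty$.

In state $0<j<m$, the function $K_P\varphi-K_Q\varphi$ equals $d/(m(\nu+j))$, and the next-token divergence is $(1+O(\nu^{-2}))/(2(\nu+j)^2)$. Both vanish in the other states. Letting $n\to\infty$ and then $d\to\infty$, we obtain

$$
\frac1n\sum_{t<n}\mathbb E\,(K_P\varphi-K_Q\varphi)(S_t)\longrightarrow\frac{(m-1)(2\nu+m)}{\nu(\nu+1)}
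$$

and

$$
\frac{d\cdot\mathrm{KL}}n\longrightarrow\frac{m(m-1)}{\nu(\nu+1)}\big(1+O(\nu^{-2})\big).
$$

As $m\to\infty$, these limits tend to $2\sqrt x+x$ and $x$, respectively. Fix $m$ large enough, apply Lemma 3, and select a realization on which the decoder's expected time is at least its average. ∎

### C.4 Proof of Theorem 6(b)

Use tokens $\pm1$. Draw independent uniform signs $\sigma_z$, and let $P(y\mid z)=(1+\varepsilon\sigma_zy)/2$. Put $\ell=\lfloor d/8\rfloor$. For $0\le j<\lfloor n/\ell\rfloor$, define

$$
f_j(x)=\mathrm{sign}\sum_{t=j\ell}^{(j+1)\ell-1}\sigma_{x^t}\,x_{t+1}.
$$

Along the output, the summands are independent signs with mean $\varepsilon$. By (13), $\mathbb E f_j(O)\ge c_0\varepsilon\sqrt\ell$.

**The submissions often mispredict the output.** Let $t_j$ be the first tick at which a prefix of length $j\ell$ is submitted, and call that prefix $v_j$. Let $I_j=\{t_j,\dots,t_j+d-1\}$. These ticks all occur before the decoder stops.

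Let $Y_j$ be the string of length $(j+1)\ell$ that is a prefix of more than $d/2$ of the submissions in $I_j$. If there is no such string, let $Y_j$ consist of ones.

No score at depth $j\ell$ or greater is available when these submissions are made. Thus $Y_j$ is independent of the signs at those depths, and $\mathbb E f_j(Y_j)=0$. Call $j$ *bad* if $Y_j\ne O^{(j+1)\ell}$. Since $|f_j|\le1$,

$$
\Pr(j\text{ is bad})\ge c_0\varepsilon\sqrt\ell/2. \tag{16}
$$

**Each misprediction wastes ticks.** Call a tick *useful* if it makes the first submission of a proper prefix of $O$. There are exactly $n$ useful ticks, and the other $T-n$ ticks are *wasted*. We distinguish two kinds of bad index.

First, suppose that $j\ge1$ and that $v_j$ disagrees with $O$ within its first $(j-1)\ell$ tokens. The ancestors of $v_j$ with lengths in $[(j-1)\ell,j\ell)$ then account for $\ell$ wasted ticks. These ticks are distinct for different $j$, so there are at most $(T-n)/\ell$ such indices.

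For any other bad index with $j\ge1$, every prefix of $O$ of length at most $(j-1)\ell$ was submitted before $t_j$. Hence at most $2\ell$ useful ticks in $I_j$ submit a prefix shorter than $(j+1)\ell$. This count also holds for $j=0$.

Since $j$ is bad, at least $d/2$ ticks of $I_j$ do not submit an extension of $O^{(j+1)\ell}$. So $I_j$ contains at least $d/2-2\ell\ge2\ell$ wasted ticks. Parents are submitted before their children, which gives $t_{j+1}\ge t_j+\ell$. As $d<16\ell$, each tick belongs to at most 16 of the sets $I_j$. There are therefore at most $8(T-n)/\ell$ bad indices of this second kind.

Combining both counts with (16),

$$
\mathbb E[T]-n\ \ge\ \frac\ell9\Big\lfloor\frac n\ell\Big\rfloor\frac{c_0\varepsilon\sqrt\ell}2\ \ge\ c\,n\varepsilon\sqrt d
$$

for a universal $c>0$. Some realization of the signs attains at least this average. ∎
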